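\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wY}{\widetilde{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Identification through relative heteroskedasticity and minimax estimation in spatial function-on-function quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In spatial function-on-function quantile regression, the endogenous regressor is a whole curve, and the existing estimator needs an instrument for each of its basis coefficients. We show that one scalar covariate can be enough. Suppose that the linear structural model is stable and holds at all quantile levels, that the covariates are independent of the latent rank curves, and that both have full support. Suppose also that one covariate score at each site raises the dispersion there relative to the sites it influences. First, we prove that the quantile-specific spillover surface is then globally identified on any row-normalized network, whatever the spatial dependence among the rank curves. The identifying criterion is an absolute loss with signed weights. Second, we turn this criterion into a two-stage series estimator. For finite-range lattice networks, independent covariates, smooth periodic coefficients, and fully observed responses whose rank curves combine a smooth locally dependent component with an independent component having eigenvalues of order $k^{-2a}$, $a\in\{2,3,\ldots\}$, its mean integrated squared error is $O(n^{-2b/(2a+2b+1)})$ over surfaces of Sobolev smoothness $b$. Third, we prove that this rate is minimax. It is also the optimal rate for functional regression with exogenous, independent data, so in this class simultaneity and spatial confounding do not slow convergence.
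\end{abstract}

\section{Introduction}\label{sec:1}

Pollution curves recorded at neighboring stations move together for two reasons. Particles travel from one place to another, and nearby places share unobserved weather. Only the first of these is a spillover, and its strength may be different during severe episodes. To describe it, \citet{FBB} introduced spatial function-on-function quantile regression (SFoF-QR). In this model, a surface $\rho_\tau(t,u)$ measures the effect of the neighbors' response at time $u$ on the structural $\tau$-quantile of the local response at time $t$. The basic questions are whether the data determine this surface and how accurately it can be recovered.

The standard treatment of an endogenous spatial lag uses lagged covariates as instrumental variables (IVs); see \citet{KP} for means and \citet{SY} for quantiles. When the lag is a curve, infinitely many coefficients must be instrumented. \citet{FBB} assume a rank condition, keep the spline dimension fixed, and treat the reduced-form errors as independent across sites. They leave estimation of the unrestricted surface open. For the mean model, \citet{Hoshino} lets the dimension grow, but he needs at least as many instruments as basis functions, and his rate deteriorates as they weaken. Nonparametric IV quantile regression likewise rests on assumptions about identification and ill-posedness \citep{HL,CP}. Quadratic moments offer another source of information \citep{Lee,AH}, but they require errors that are uncorrelated across sites, which excludes shared weather.

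Outside spatial statistics, changes in dispersion are known to identify finitely many constant coefficients \citep{Rigobon,KV,Lewbel,RBM}. It is also known that full independence of an instrument carries more information than a moment restriction \citep{Torgovitsky,DF,SHPP}. \citet{Masten} uses reduced forms that are linear in the instruments to study simultaneous equations with random coefficients, and \citet{GW} obtain local identification of finite-dimensional endogenous quantile regressions without excluded instruments. Our approach builds on these ideas. To our knowledge, they have not led to global identification or optimal estimation of a quantile-varying functional coefficient in a simultaneous system.

We start from a simple observation. With the latent ranks held fixed, every residual in the SFoF-QR model is an affine function of the covariates, so its absolute value is convex in them. At the true parameter, the ranks alone determine the sign of the residual, and the absolute value is affine. The amount of convexity can be measured from data. Our contributions are as follows. (i) Under independence of covariates and ranks, full support, and a relative heteroskedasticity condition on one scalar score, we prove that this measure and an ordinary quantile regression together identify $\rho_\tau$ globally. No rank or completeness condition is assumed, and the ranks may be spatially dependent. (ii) For finite-range lattice networks with independent covariates, locally dependent ranks, and the smoothness conditions of Assumption~\ref{ass:2}, we prove that the resulting estimator converges to the true surface at the rate that is optimal for exogenous functional regression \citep{HH,Kato}. (iii) We prove a matching lower bound. The class covered includes a model in which every surface satisfies the IV median restriction, whatever functions of the covariates are used as instruments.

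Section~\ref{sec:2} specifies the model. Section~\ref{sec:3} gives the criterion, the estimator, and the theorems. Section~\ref{sec:4} contains three examples, and Section~\ref{sec:5} concludes. All proofs are in the supplementary material that follows the main text.

\section{Model and notation}\label{sec:2}

Write $\mathcal L^2=\mathcal L^2[0,1]$ and $\HH=\mathbb R\times\mathcal L^2\times\mathcal L^2$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$ in both spaces. Let $\mathcal C$ be either the continuous or the continuous periodic functions on $[0,1]$, with the supremum norm. At site $i$ we observe a response curve $Y_i$ and a predictor $X_i\in\mathcal L^2$. For a known weight matrix $W=(w_{ij})$, put $\wY_i=\sum_jw_{ij}Y_j$ and $D_i=(1,X_i,\wY_i)$. We call $j$ a neighbor of $i$ if $w_{ij}>0$. The set of sites may be finite or countable; the countable case is used in the proofs.

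We write the SFoF-QR model in the rank form of \citet{CH05}. There are latent rank curves $Z_i\in\mathcal C$ and a coefficient function $\vartheta(t,z)=\{\alpha(t,z),\beta(t,z),\rho(t,z)\}\in\HH$ such that
\begin{equation}\label{eq:model}
Y_i(t)=\alpha\{t,Z_i(t)\}+\ip{\beta\{t,Z_i(t)\}}{X_i}+\ip{\rho\{t,Z_i(t)\}}{\wY_i}
=\ip{\vartheta\{t,Z_i(t)\}}{D_i}.
\end{equation}
Let $z_\tau=z_\tau(t)$ be the $\tau$-quantile of $Z_i(t)$. The parameter of interest is
\[
\theta_\tau=\vartheta(t,z_\tau)=\{\alpha_\tau(t),\beta_\tau(t,\cdot),\rho_\tau(t,\cdot)\}.
\]
For a known unit vector $\chi\in\mathcal L^2$, write $X_i=X_i^\circ+\xi_i\chi$ with $\xi_i=\ip{X_i}{\chi}$. We assume that $\xi_i\in[-1,1]$ and that $X_i^\circ$ lies in a bounded connected set $\X^\circ$, and we put $\X=\X^\circ+[-1,1]\chi$. The case $\X^\circ=\{0\}$ is that of a single scalar covariate.

Fix $\kappa\in(0,1)$. A \emph{configuration} is a family $(Z_l,x_l)_l$ in $\mathcal C\times\X$ with $\sum_k\kappa^k\sum_l(W^k)_{il}\|Z_l\|_\infty<\infty$ for all $i$; this is automatic in a finite network. Under parts (i) and (ii) below, each configuration determines the responses through the Neumann series \eqref{eq:neumann}. Let $\partial_j$ denote differentiation with respect to $\xi_j$, with the rest of the configuration fixed. With $\dot\vartheta=\partial\vartheta/\partial z$, define
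\[
\sigma_i(t,z)=\ip{\dot\vartheta(t,z)}{D_i},\qquad
m_{ij}(t,z;u,z')=\sigma_i(t,z)\,\partial_j\sigma_j(u,z')-\sigma_j(u,z')\,\partial_j\sigma_i(t,z).
\]
Thus $\sigma_i$ is the local dispersion of the structural quantile function at site $i$, and $m_{ij}$ has the sign of $\partial_j(\sigma_j/\sigma_i)$.

\begin{assumption}\label{ass:1}
\emph{(i)} $W$ is nonnegative with zero diagonal, and each row has finitely many nonzero entries, which sum to one.
\emph{(ii)} $\vartheta$ and $\dot\vartheta$ are continuous, $\dot\vartheta$ is bounded, and $\|\rho(t,z)\|\le\kappa$.
\emph{(iii)} $X=(X_l)_l$ is independent of $Z=(Z_l)_l$. Given all other components of $X$, each $\xi_j$ has support $[-1,1]$.
\emph{(iv)} $\sup_i\E\|Z_i\|_\infty<\infty$, and $Z_i(t)$ has a continuous distribution that does not depend on $i$. There are finite sets $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ exhausting the sites such that $(Z_l,X_l)_{l\in\Lambda_k}$ has full support in $(\mathcal C\times\X)^{\Lambda_k}$, conditionally on $(Z_l,X_l)_{l\notin\Lambda_k}$.
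\emph{(v)} For every configuration and all arguments, $\sigma_i>0$, and $m_{ij}>0$ whenever $w_{ij}>0$.
\end{assumption}

\begin{remark}
In a finite network, the support condition in (iv) only asks that $(Z,X)$ have full support. Spatial dependence within $Z$ is otherwise unrestricted. In (v), $\sigma_i>0$ says that the structural quantiles do not cross. We call $m_{ij}>0$ relative heteroskedasticity. If $\rho$ does not depend on $z$, it reduces to $\ip{\dot\beta}{\chi}>0$, meaning that the effect of the score increases with the quantile level. Assumption~\ref{ass:1} implies the IV restriction used by \citet{FBB},
\begin{equation}\label{eq:iv}
\Pr\{Y_i(t)\le\ip{\theta_\tau}{D_i}\mid X\}=\tau .
\end{equation}
It is stronger than \eqref{eq:iv}, since it involves all quantile levels and the joint law of the ranks.
\end{remark}

\section{Identification and parameter estimation}\label{sec:3}

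Fix $t\in[0,1]$ and $\tau\in(0,1)$. For a candidate $\theta=(\theta_\alpha,\theta_\beta,\theta_\rho)\in\HH$, let $r_i(\theta)=Y_i(t)-\ip{\theta}{D_i}$. The procedure has two stages. For each $\theta_\rho$, an ordinary quantile regression determines $(\theta_\alpha,\theta_\beta)$. A second criterion then selects $\theta_\rho$.

\subsection{Identification by a signed absolute loss}

Let $g_j$ be the residual from the population least-squares regression of $\xi_j^2$ on $(1,\xi_j)$, conditionally on the other components of $X$. Let $\widetilde g_i=\sum_jw_{ij}g_j$ be its spatial lag, and let $\eta_\tau(r)=r\{\tau-\mathbf 1(r<0)\}$ be the check loss. Define
\begin{equation}\label{eq:criteria}
J_i(\theta)=\E\{\widetilde g_i\,|r_i(\theta)|\},\qquad Q_i(\theta)=\E\,\eta_\tau\{r_i(\theta)\}.
\end{equation}
Both depend only on the law of the observations. The weight $\widetilde g_i$ has mean zero and takes both signs.

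\begin{theorem}\label{th:1}
Under Assumption~\ref{ass:1}, the following hold for every site $i$.
\emph{(a)} $J_i(\theta)\ge0=J_i(\theta_\tau)$ for all $\theta\in\HH$, and $(\alpha_\tau,\beta_\tau)$ minimizes $Q_i(\cdot,\cdot,\rho_\tau)$.
\emph{(b)} Conversely, if $J_i(\theta)=0$ and $(\theta_\alpha,\theta_\beta)$ minimizes $Q_i(\cdot,\cdot,\theta_\rho)$, then
\[
\theta_\rho=\rho_\tau(t,\cdot),\qquad
\theta_\alpha+\ip{\theta_\beta}{x}=\alpha_\tau(t)+\ip{\beta_\tau(t,\cdot)}{x}\quad\text{for all }x\in\X .
\]
In particular, the law of $(Y,X)$ determines $\rho_\tau$ for every $\tau$, even when $X_i$ is a scalar.
\end{theorem}

One score suffices because the change in $\wY_i$ caused by $\xi_j$ is a \emph{random} curve. Its mean supplies only one direction. Its fluctuations supply the others, and $J_i$ detects them without cancellation.

\subsection{Two-stage series estimation}

Let $\phi_1=1,\phi_2,\ldots$ be the trigonometric basis, ordered by frequency. For real $q$, let $H^q$ be the periodic Sobolev space with norm $\|f\|_q^2=\sum_kk^{2q}\ip{f}{\phi_k}^2$. Let $\Theta_K$ consist of all $\theta$ with $\theta_\alpha\in\mathbb R$, $\theta_\beta,\theta_\rho\in\operatorname{span}(\phi_1,\ldots,\phi_K)$, and $\|\theta_\beta\|_b,\|\theta_\rho\|_b\le M$. Given $n$ sites, let $\widehat g_j$ be the residuals from the sample regression of $\xi_j^2$ on $(1,\xi_j)$, and put
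\[
\widehat Q(\theta)=\frac1n\sum_i\eta_\tau\{r_i(\theta)\},\qquad
\widehat J(\theta)=\frac1n\sum_i\Big(\sum_jw_{ij}\widehat g_j\Big)|r_i(\theta)|.
\]
Stage~1 forms the compact set $\mathcal Q$ of those $\theta\in\Theta_K$ that minimize $\widehat Q$ among the points of $\Theta_K$ with the same $\theta_\rho$. Stage~2 takes a measurable selection
\begin{equation}\label{eq:estimator}
\widehat\theta=\{\widehat\alpha_\tau(t),\widehat\beta_\tau(t,\cdot),\widehat\rho_\tau(t,\cdot)\}\in\arg\min_{\theta\in\mathcal Q}\widehat J(\theta).
\end{equation}
Profiling out the exogenous coefficients follows \citet{CH06}. Signed weights in a quantile loss were used for a different purpose by \citet{AAI}.

Fix integers $d\ge1$ and $a\ge2$, constants $b>0$ and $L\ge1$, a continuous function $\underline\sigma:\mathbb R\to(0,1]$, and the density $p$ and covariate law described below. Let $\mathcal M_n$ be the class of models on $n$ sites that satisfy Assumption~\ref{ass:1} and the following conditions.

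\begin{assumption}\label{ass:2}
\emph{(i)} The sites are distinct points of $\mathbb Z^d$, and $w_{ij}=0$ if $|i-j|_\infty>L$.
\emph{(ii)} The rank curves are periodic, with $Z_i=S_i+V_i$ and $V_i=\sum_kk^{-a}\zeta_{ik}\phi_k$. The $\zeta_{ik}$ are i.i.d.\ and centered, have all moments, and have a positive $C^1$ density $p$ with finite Fisher information. The field $S$ is independent of $\zeta$, $\|S_i\|_a\le L$, and the restrictions of $S$ to any two sets more than $L\log n$ apart are independent.
\emph{(iii)} $\vartheta$ is periodic in $t$ and of class $C^{a+1}$, with $\|\dot\vartheta\|\le L$. Its partial derivatives of orders $0,\ldots,a+1$ have norm at most $L(1+|z|)$, and $\|\beta(t,z)\|_b,\|\rho(t,z)\|_b\le L(1+|z|)$.
\emph{(iv)} The $X_i$ are i.i.d., and $\xi_i$ is independent of $X_i^\circ$. For $f\in\mathcal L^2$, $\E\ip{f}{X_i}^2\le C\|f\|_{-a}^2$. For continuous affine $\ell$ and $q<\infty$, $\|\ell(X_i)\|_{L^q}\le C_q\|\ell(X_i)\|_{L^2}$.
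\emph{(v)} In Assumption~\ref{ass:1}(v), $\sigma_i(t,z)\ge\underline\sigma(z)$ and $m_{ij}(t,z;u,z')\ge\underline\sigma(z)\underline\sigma(z')$.
\end{assumption}

The field $S$ represents shared unobserved conditions. The estimator uses neither its law nor $p$. The quantiles $z_\tau$ are bounded uniformly over $t$, $n$, and the class, and we fix $M\ge\sup L(1+|z_\tau|)$.

\begin{theorem}\label{th:2}
Fix $\tau\in(0,1)$ and let $K\asymp n^{1/(2a+2b+1)}$. There is a constant $C$ such that, for all large $n$, all models in $\mathcal M_n$, and all $t$,
\[
\E\|\widehat\rho_\tau(t,\cdot)-\rho_\tau(t,\cdot)\|^2\le Cn^{-2b/(2a+2b+1)}.
\]
The same bound holds for $\widehat\beta_\tau$ if $\operatorname{Var}\ip{f}{X_i}\ge c\|f\|_{-a}^2$ for some $c>0$ and all $f$.
\end{theorem}

\begin{theorem}\label{th:3}
Suppose that $L\ge3+\|\chi\|_b$. There is a constant $c>0$ such that, for every $n$ and every network satisfying Assumptions~\ref{ass:1}(i) and~\ref{ass:2}(i),
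\[
\inf_{\widetilde\rho}\ \sup\ \E\int_0^1\!\!\int_0^1\{\widetilde\rho(t,u)-\rho_\tau(t,u)\}^2\,du\,dt\ge cn^{-2b/(2a+2b+1)}.
\]
The infimum is over all estimators, and the supremum is over the models in $\mathcal M_n$ on that network. Hence \eqref{eq:estimator} attains the minimax rate for the spillover surface.
\end{theorem}

\begin{remark}
Assumption~\ref{ass:2} contains no eigenvalue condition on a first-stage operator and no restriction on the nonlinearity of a moment equation. Their role is played by Proposition~\ref{prop:growth}, which is derived from the structural conditions. Its proof uses compactness, so the constant in Theorem~\ref{th:2} is not explicit.
\end{remark}

\section{Analytical examples}\label{sec:4}

In these examples, $X_i=\xi_i\phi_1$ with $\xi_i$ i.i.d.\ uniform on $[-1,1]$.

The first example shows that relative heteroskedasticity allows strong variation of the spillover across quantiles. Let $\Phi$ be the standard normal distribution function, and let $\rho_1\ge0$ be a smooth periodic kernel with $\|\rho_1(t,\cdot)\|\le\kappa$. Consider
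\[
Y_i(t)=\Phi\{Z_i(t)\}\mu_i(t),\qquad \mu_i(t)=2+\xi_i+\int_0^1\rho_1(t,u)\wY_i(u)\,du .
\]
Here $\rho_\tau=\Phi(z_\tau)\rho_1$ rises from $0$ to $\rho_1$ as $\tau$ goes from $0$ to $1$, and $\sigma_i(t,z)=\Phi'(z)\mu_i(t)$. Let $\bar w=\max w_{ij}$. Every entry of $W^k$, $k\ge1$, is at most $\bar w$. The Neumann series therefore gives $1\le\mu_i\le3/(1-\kappa)$, $\partial_j\mu_j\ge1$, and $0\le\partial_j\mu_i\le\kappa\bar w/(1-\kappa)$ for $i\ne j$. Consequently,
\[
m_{ij}\ge\Phi'(z)\Phi'(z')\{1-3\kappa\bar w/(1-\kappa)^2\}.
\]
Part (v) of both assumptions holds, for a suitable $\underline\sigma$, with $\kappa=1/2$ and eight equally weighted neighbors. It holds for any $\kappa<1$ once $\bar w$ is small enough.

The second example shows that the theorems cannot be obtained from \eqref{eq:iv}. Let $Y_i=(2+\xi_i)V_i$ with Gaussian scores, so that $\rho_\tau=0$. Here $\sigma_i=m_{ij}=2+\xi_i$, and both assumptions hold for large $L$. For \emph{every} $f\in\mathcal L^2$, the variable $Y_i(t)-\ip{f}{\wY_i}$ is centered Gaussian given $X$. Every surface thus satisfies \eqref{eq:iv} at $\tau=1/2$. Nevertheless, Theorem~\ref{th:2} applies at this level.

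The third example shows that $m_{ij}>0$ cannot simply be dropped. Let $Y_i=\xi_i+V_i$ with Gaussian scores, on a finite network where $\sum_jw_{ij}^2$ does not depend on $i$. For any $f\perp\phi_1$ with $\|f\|\le\kappa$, the same data satisfy
\[
Y_i=\xi_i+\ip{f}{\wY_i}+Z_i',\qquad Z_i'=V_i-\sum_jw_{ij}\ip{f}{V_j}.
\]
The map $V\mapsto Z'$ is a homeomorphism, whose inverse is obtained by replacing $f$ with $-f$. Each of these representations satisfies Assumption~\ref{ass:1}, except that $m_{ij}=0$. The spillover is therefore not identified.

\section{Conclusion}\label{sec:5}

Under Assumption~\ref{ass:1}, one covariate score that shifts relative dispersion separates quantile-specific spillovers from spatially dependent unobservables. Under the additional conditions of Assumption~\ref{ass:2}, the whole surface can be estimated at the rate available for exogenous regression, and no faster.

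Several questions remain. Stage~2 is nonconvex, and we give no efficient algorithm for its global minimum and no numerical study. The rate theory assumes fully observed periodic curves, independent covariates, and a dimension $K$ chosen with knowledge of $a+b$. Discrete sampling, adaptive tuning, and confidence bands are not treated here.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary material}\end{center}

Sections~\ref{s:1} and~\ref{s:2} prove Theorem~\ref{th:1}. Sections~\ref{s:3}--\ref{s:5} prove Theorem~\ref{th:2}, and Section~\ref{s:6} proves Theorem~\ref{th:3}. We suppress $t$ in $\alpha_\tau,\beta_\tau,\rho_\tau$. Throughout, put
\[
h=\theta-\theta_\tau,\quad \ell_h(x)=h_\alpha+\ip{h_\beta}{x},\quad e_i=r_i(\theta_\tau),\quad
\varepsilon_i=\operatorname{sign}\{Z_i(t)-z_\tau\},\quad\psi_i=\tau-\mathbf 1(\varepsilon_i<0).
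\]
Since $\sigma_i>0$, the sign of $e_i$ is $\varepsilon_i$. As in \citet{Knight}, we separate a linear term from each loss. Almost surely,
\[
|r_i(\theta)|=\varepsilon_ir_i(\theta)+2R_i(h),\qquad
\eta_\tau\{r_i(\theta)\}=\psi_ir_i(\theta)+R_i(h),
\]
where $R_i(h)=\{-\varepsilon_ir_i(\theta)\}_+=(\varepsilon_i\ip{h}{D_i}-|e_i|)_+$.

\section{The reduced form}\label{s:1}

Given a configuration, define $(\T y)_l(u)=\ip{\rho\{u,Z_l(u)\}}{\sum_jw_{lj}y_j}$ and $v_l(u)=\alpha\{u,Z_l(u)\}+\ip{\beta\{u,Z_l(u)\}}{x_l}$. The solution of \eqref{eq:model} is
\begin{equation}\label{eq:neumann}
Y=\sum_{k\ge0}\T^kv,\qquad \|(\T^kv)_i\|_\infty\le C\kappa^k\sum_l(W^k)_{il}(1+\|Z_l\|_\infty).
\end{equation}
Since $\T$ does not involve $x$, each $D_i$ is affine in $x$. Each term of the series depends continuously on finitely many sites. By dominated convergence, $D_i$ is continuous in any finite set of coordinates. For the same reason, if the configuration is replaced outside $\Lambda_k$ by another fixed configuration, then $D_i$ converges to its original value as $k\to\infty$.

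The adjoint $(\T^*\lambda)_j=\sum_lw_{lj}\int\lambda_l(u)\rho\{u,Z_l(u)\}\,du$ is a $\kappa$-contraction for the norm $\sum_l\|\lambda_l\|$. Fix a site $i$. For $f\in\mathcal L^2$, let $\lambda[f]$ be the unique solution of
\begin{equation}\label{eq:adjoint}
\lambda_j=w_{ij}f+(\T^*\lambda)_j\quad\text{for all }j.
\end{equation}
It is linear in $f$ and does not depend on $x$.

\begin{lemma}\label{lem:adjoint}
\emph{(a)} Replacing $Z_j$ by $Z_j'$ changes each $D_l$ by at most $C\|D_j\|\,\|Z_j'-Z_j\|$ in norm.
\emph{(b)} The derivative of $\ip{f}{\wY_i}$ with respect to $Z_j$ in a direction $\phi\in\mathcal C$ is $\ip{\nabla_j\ip{f}{\wY_i}}{\phi}$, where
\[
\nabla_j\ip{f}{\wY_i}(u)=\lambda_j[f](u)\,\sigma_j\{u,Z_j(u)\}.
\]
\emph{(c)} If $\lambda_j[f]=0$ for every neighbor $j$ of $i$, then $f=0$.
\end{lemma}

\begin{proof}
Subtracting the two structural systems gives $Y'-Y=\sum_k\T^ky$, where $y_l=0$ for $l\ne j$ and $y_j(u)=\ip{\vartheta\{u,Z_j'(u)\}-\vartheta\{u,Z_j(u)\}}{D_j'}$. The operator $\T$ is a $\kappa$-contraction for $\sup_l\|y_l\|$. Exchanging the two configurations gives (a). The same identity gives $\ip{f}{\wY_i'-\wY_i}=\ip{\lambda_j[f]}{y_j}$, and (b) follows using (a). In (c), only non-neighbors contribute to $\sum_l\|\lambda_l\|$. Thus \eqref{eq:adjoint} gives $\sum_l\|\lambda_l\|\le\kappa\sum_l\|\lambda_l\|$. Hence $\lambda=0$, and then $w_{ij}f=0$ for all $j$.
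\end{proof}

\section{Proof of Theorem~\ref{th:1}}\label{s:2}

We use a case of the sign-change criterion of \citet{KN}.

\begin{lemma}\label{lem:convex}
Let $\xi$ have support $[-1,1]$, and let $g$ be the residual of $\xi^2$ on $(1,\xi)$. Then $|g|\le4$. For continuous convex $\varphi$, $\E\{g\varphi(\xi)\}\ge0$, with equality if and only if $\varphi$ is affine on $[-1,1]$. If $\varphi''\ge2\mu$, then $\E\{g\varphi(\xi)\}\ge\mu\E g^2$.
\end{lemma}

\begin{proof}
Orthogonality to affine functions forces two sign changes, so $g=(\xi-x_1)(\xi-x_2)$ with $-1<x_1<x_2<1$. Let $\ell$ be the affine function agreeing with $\varphi$ at $x_1$ and $x_2$. Then $g(\varphi-\ell)\ge0$ and $\E(g\varphi)=\E\{g(\varphi-\ell)\}$. This proves the inequality and its equality case. For the last claim, apply the inequality to $\varphi(\xi)-\mu\xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
\emph{Step 1: part (a).} Given $Z$ and the other components of $X$, the residual $r_i(\theta)$ is affine in $\xi_j$. By Lemma~\ref{lem:convex}, $\E\{g_j|r_i(\theta)|\}\ge0$, with equality if and only if, almost surely,
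\begin{equation}\label{eq:nosign}
r_i(\theta)\big|_{\xi_j=-1}\cdot r_i(\theta)\big|_{\xi_j=1}\ge0.
\end{equation}
This holds at $\theta_\tau$ because $\varepsilon_i$ does not involve $X$. Next, $\E\{\psi_i\ell_h(X_i)\}=0$. If $h_\rho=0$, it follows that
\begin{equation}\label{eq:exog}
Q_i(\theta)-Q_i(\theta_\tau)=\E\{\varepsilon_i\ell_h(X_i)-|e_i|\}_+\ge0.
\end{equation}
This proves (a). The inequality is strict unless $\ell_h=0$ on $\X$. Indeed, the integrand is positive near any configuration with $\ell_h(x_i)\ne0$ and $Z_i(t)$ sufficiently close to $z_\tau$ on the appropriate side. Such a neighborhood has positive probability by Assumption~\ref{ass:1}(iv). For (b), it therefore remains to prove that $\theta_\rho=\rho_\tau$.

\emph{Step 2: the crossing rank does not depend on the neighbors' scores.} Let $\mathcal D$ be the set of values of $D_i$ over all configurations. For $D\in\mathcal D$, the map $z\mapsto\ip{\vartheta(t,z)-\theta}{D}$ is strictly increasing. It thus has the sign of $z-\bar z(D)$ for a unique $\bar z(D)\in[-\infty,\infty]$, and $\bar z$ is continuous on $\mathcal D$.

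Suppose that $J_i(\theta)=0$. Condition \eqref{eq:nosign} is closed in the coordinates of each $\Lambda_k$. By conditional full support, there is a configuration all of whose modifications at finitely many sites satisfy \eqref{eq:nosign} for every neighbor $j$. Let $\Omega$ be this family of modifications. Its image in $\mathcal D$ is an increasing union of connected sets, and it is dense by Section~\ref{s:1}. In particular, $\mathcal D$ is connected.

Take a configuration in $\Omega$ and any $z\in\mathbb R$. Adding a narrow bump to $Z_i$ makes $Z_i(t)=z$ while changing $Z_i$ arbitrarily little in $\mathcal L^2$. By Lemma~\ref{lem:adjoint}(a) and \eqref{eq:nosign}, the affine map $\xi_j\mapsto\ip{\vartheta(t,z)-\theta}{D_i}$ does not take both strict signs on $[-1,1]$. As $z$ is arbitrary, $\bar z(D_i)$ does not depend on $\xi_j$ anywhere in $\Omega$.

\emph{Step 3: perturbing a neighbor's rank curve.} Take a configuration in $\Omega$ at which $\bar z=\bar z(D_i)$ is finite, and put $f=\rho(t,\bar z)-\theta_\rho$. By the implicit function theorem and Lemma~\ref{lem:adjoint}(b), the derivative of $\bar z$ with respect to $Z_j$ in direction $\phi$ is
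\[
-\int_0^1\lambda_j[f](u)\,\frac{\sigma_j\{u,Z_j(u)\}}{\sigma_i(t,\bar z)}\,\phi(u)\,du .
\]
By Step 2, this expression does not depend on $\xi_j$. Neither do $\bar z$, $f$, and $\lambda_j[f]$. Differentiation in $\xi_j$ gives
\[
\int_0^1\lambda_j[f](u)\,m_{ij}\{t,\bar z;u,Z_j(u)\}\,\phi(u)\,du=0\quad\text{for all }\phi\in\mathcal C.
\]
Since $m_{ij}>0$, we have $\lambda_j[f]=0$ for every neighbor $j$. Lemma~\ref{lem:adjoint}(c) gives $f=0$. By density and continuity,
\begin{equation}\label{eq:level}
\rho\{t,\bar z(D)\}=\theta_\rho\quad\text{for every }D\in\mathcal D\text{ with }\bar z(D)\text{ finite}.
\end{equation}

\emph{Step 4: fixing the quantile level.} Suppose that $\rho(t,z_\tau)\ne\theta_\rho$. By \eqref{eq:level}, $\bar z(\mathcal D)$ misses an open interval around $z_\tau$. Being connected, it lies entirely above or entirely below that interval. The residual $r_i(\theta)$ has the sign of $Z_i(t)-\bar z(D_i)$, and $Z_i(t)$ has support $\mathbb R$. Hence either $\Pr\{r_i(\theta)<0\}>\tau$ or $\Pr\{r_i(\theta)\le0\}<\tau$. Both contradict optimality of the intercept.
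\end{proof}

\begin{remark}\label{rem:random}
The proof uses Assumption~\ref{ass:1}(v) and the marginal law of $Z_i(t)$ only at the chosen site $i$. It uses optimality only for small shifts of the intercept and, once $h_\rho=0$, for comparison with $\theta_\tau$. It also applies when $W$ is random, $X$ is independent of $(W,Z)$, and the support condition holds given $W$. Steps 2 and 3 then hold for almost every $W$. The side in Step 4 is the same for all $W$, because a configuration with identical $(Z_l,x_l)$ at all sites gives a value of $D_i$ that does not depend on $W$.
\end{remark}

\section{Local expansion of the criteria}\label{s:3}

From now on both assumptions hold. Constants do not depend on $n$, the site, $t$, or the model. Define the Hilbert seminorm
\[
|h|_*^2=\E\,\ell_h(X_i)^2+\|h_\rho\|_{-a}^2 .
\]
For a $C^a$ function $F(u,z)$ that is periodic in $u$, let $[F]=\max_{|\gamma|\le a}\sup_{u,z}|\partial^\gamma F(u,z)|/(1+|z|)$. The next bound holds simultaneously for all $F$, so $F$ may depend on the ranks.

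\begin{lemma}\label{lem:envelope}
For each $f\in\mathcal L^2$, there is a function $N_j(f)$ of $V_j$ such that $\|N_j(f)\|_{L^q}\le C_q\|f\|_{-a}$ for all $q<\infty$ and
\[
\Big|\int_0^1f(u)F\{u,Z_j(u)\}\,du\Big|\le N_j(f)\,[F]\quad\text{for all }F.
\]
\end{lemma}

\begin{proof}
Write $f=\ip{f}{\phi_1}+f_1'$, where $f_1$ is periodic with mean zero. Then $\|f_1\|_{1-a}\le C\|f\|_{-a}$. The variable $\|V_j\|_{a-1}^2=\sum_kk^{-2}\zeta_{jk}^2$ has all moments. Since $a-1\ge1$, the space $H^{a-1}$ is an algebra. The chain rule shows that $F$, $F_u$, and $F_z$, evaluated at $\{u,Z_j(u)\}$, have $H^{a-1}$ norms at most $C[F](1+\|V_j\|_{a-1})^a$. Integration by parts gives
\[
\int fF=\ip{f}{\phi_1}\int F-\int f_1(F_u+F_zS_j')-\int(f_1V_j')F_z .
\]
By duality, we may take $N_j(f)=C(1+\|V_j\|_{a-1})^a(\|f\|_{-a}+\|f_1V_j'\|_{1-a})$.

Now $f_1V_j'=\sum_k\zeta_{jk}k^{-a}f_1\phi_k'$ is a sum of independent centered elements of $H^{1-a}$. Let $\widehat f_1(l)$ be the complex Fourier coefficients of $f_1$. For $q\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities bound the squared $L^q$ norm of $\|f_1V_j'\|_{1-a}$ by
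\[
C_q\sum_kk^{-2a}\|f_1\phi_k'\|_{1-a}^2
\le C_q\sum_{l\in\mathbb Z}|\widehat f_1(l)|^2\sum_{k\in\mathbb Z}(1+|k|)^{2-2a}(1+|k+l|)^{2-2a}.
\]
One of $|k|$ and $|k+l|$ is at least $|l|/2$, and $2a-2>1$. The inner sum is therefore at most $C(1+|l|)^{2-2a}$, which gives the moment bound.
\end{proof}

By \eqref{eq:model},
\begin{equation}\label{eq:index}
\ip{h}{D_i}=\ell_h(X_i)+\sum_jw_{ij}\int_0^1h_\rho(u)\ip{\vartheta\{u,Z_j(u)\}}{D_j}\,du .
\end{equation}
All moments of $\|D_j\|$ are bounded by \eqref{eq:neumann}. Lemma~\ref{lem:envelope} thus gives
\begin{equation}\label{eq:moment}
\|\ip{h}{D_i}\|_{L^q}\le C_q|h|_* .
\end{equation}

Fix $i$, and let $\mathcal G$ be generated by $S$, $X$, and all scores except $\zeta_{i1}$. Changing $\zeta_{i1}$ adds a constant to $Z_i$. Let $D_l(y)$ be the value of $D_l$ when this constant is chosen so that $Z_i(t)=z_\tau+y$. Given $\mathcal G$, the variable $Z_i(t)-z_\tau$ has density $\pi(y)=p\{z_\tau+y-Z_i(t)+\zeta_{i1}\}$. Finite Fisher information means that $(\sqrt p)'$ is square integrable, so $p$ is bounded and H\"older of order $1/2$. Write $\pi=\pi(0)$ and $\sigma=\ip{\dot\vartheta(t,z_\tau)}{D_i(0)}\ge c$.

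By \eqref{eq:neumann} and Lemma~\ref{lem:adjoint}(a), there is a $\mathcal G$-measurable $\Xi\ge1$, free of $X$ and with all moments bounded, that dominates $\|D_l(y)\|$ and its Lipschitz constant in $y$. This holds for $|y|\le1$, all covariate values, and $l$ equal to $i$ or a neighbor.

\begin{lemma}\label{lem:expansion}
We have $\E R_i(h)\le C|h|_*^2$ and $\E R_i(h)^2\le C|h|_*^3$. For $\mathcal G$-measurable $\omega$ with $|\omega|\le4$ and for $|h|_*\le1$,
\[
\Big|\E\{\omega R_i(h)\}-\tfrac12\E\{\omega\pi\ip{h}{D_i(0)}^2/\sigma\}\Big|\le C|h|_*^{5/2}.
\]
\end{lemma}

\begin{proof}
Put $\Delta(y)=\ip{h}{D_i(y)}$ and $N=|\ell_h(X_i)|+C\Xi\sum_jw_{ij}N_j(h_\rho)$. Since $w_{ii}=0$, $N$ is $\mathcal G$-measurable, and $\|N\|_{L^q}\le C_q|h|_*$. For $|y|\le1$, \eqref{eq:index} and Taylor's formula give
\[
|\Delta(y)|\le N,\qquad|\Delta(y)-\Delta(0)|\le N|y|,\qquad|e_i-\sigma y|\le C\Xi y^2 .
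\]
Assumption~\ref{ass:2}(v) gives $|e_i|\ge c\min(|y|,1)$ for all $y$. On $|y|>1$ we thus have $R_i\le|\ip{h}{D_i}|\mathbf 1(|\ip{h}{D_i}|\ge c)$. On $|y|\le1$ we have $R_i\le N\mathbf 1(|y|\le CN)$. The first two claims follow from \eqref{eq:moment} and the boundedness of $p$.

Let $R^0(y)=\{\operatorname{sign}(y)\Delta(0)-\sigma|y|\}_+$, whose integral is $\Delta(0)^2/(2\sigma)$. It also vanishes unless $|y|\le CN$. The region $|y|>1$ contributes $O(|h|_*^3)$ to the expectation of each of $R_i$ and $R^0$. On $|y|\le1$, the integral of $|R_i-R^0|$ is at most $C\Xi N^3$. Finally, $\int R^0(y)|\pi(y)-\pi|\,dy\le CN^{5/2}$. Taking expectations completes the proof.
\end{proof}

Let $J$ and $Q$ be the averages of $J_i$ and $Q_i$ over the sites. The linear terms in the decompositions of the losses give
\begin{equation}\label{eq:JQ}
J(\theta)=\frac2n\sum_i\E\{\widetilde g_iR_i(h)\},\qquad
Q(\theta)-Q(\theta')=\frac1n\sum_i\E\{R_i(h)-R_i(h')\}\quad\text{if }\theta_\rho=\theta_\rho',
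\end{equation}
where $h'=\theta'-\theta_\tau$.

\section{Uniform quadratic growth}\label{s:4}

For $\beta^*\in\mathcal L^2$, let $P(\theta)\ge0$ be the supremum of $Q(\theta)-Q(\theta')$ over the points
\begin{equation}\label{eq:compare}
\theta'=\theta+(v|h|_*,0,0)+v'(\alpha_\tau-\theta_\alpha,\ \beta^*-\theta_\beta,\ 0),\qquad|v|\le1,\quad0\le v'\le1 .
\end{equation}

\begin{proposition}\label{prop:growth}
For each $M_0$ there is $c_0>0$ such that the following holds for all $n$, all $t$, and all models in $\mathcal M_n$. If $|\theta_\alpha|\le M_0$, if $\|\theta_\beta\|_b,\|\theta_\rho\|_b,\|\beta^*\|_b\le M$, and if $\|\beta^*-\beta_\tau\|_{-a}\le c_0|h|_*$, then
\[
\min\{J(\theta),\|h_\rho\|_{-a}^2\}+P(\theta)\ge c_0|h|_*^2 .
\]
\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of models, times, and parameters with $\delta=|h|_*>0$ and
\begin{equation}\label{eq:contra}
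\min\{J(\theta),\|h_\rho\|_{-a}^2\}=o(\delta^2),\qquad P(\theta)=o(\delta^2),\qquad\|\beta^*-\beta_\tau\|_{-a}=o(\delta).
\end{equation}
We suppress its index and pass to subsequences freely.

\emph{Step 1: a limit model.} Extend each model to $\mathbb Z^d$. At each added point, use $S_l=0$, fresh copies of $(\zeta,X)$, and any admissible row of $W$ with range $L$. This does not affect the original sites. Choose an original site uniformly at random and translate it to $0$. Then $J$ and $Q$ are the criteria at site $0$ in a model where $(W,S)$ is random and independent of the i.i.d.\ field $(\zeta,X)$.

The pair $(W,S)$ takes values in a compact metrizable product space, using the supremum norm for each $S_l$. By the Prokhorov and Skorokhod theorems, we may assume that it converges almost surely and use one independent copy of $(\zeta,X)$ throughout. Balls of $H^b$ are compact in $\mathcal L^2$. Hence we may assume that $t$, $z_\tau$, $\theta$, and $\beta^*$ converge and, by the Arzel\`a--Ascoli theorem, that $\vartheta$ and $\dot\vartheta$ converge locally uniformly.

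Each term of \eqref{eq:neumann} then converges, and the tails are uniformly geometric in every $L^q$. So $D_0$, $D_0(0)$, and their $\partial_j$-derivatives converge in every $L^q$, as does $\pi$. Convergence also holds at each fixed bounded configuration. The bounds in Assumption~\ref{ass:2}(v) at site $0$ therefore pass to the limit for bounded configurations, and then for all configurations by truncation. The limit has conditional full support because the $V_l$ are independent with full support in $\mathcal C$. Also $\Pr\{Z_0(t)\le z_\tau\}=\tau$ in the limit, because $p$ is bounded.

If $\delta$ had a positive limit, the limiting $\theta$ would satisfy $P(\theta)=0$ with $\beta^*=\beta_\tau$. It would also satisfy $J(\theta)=0$ or $h_\rho=0$. Remark~\ref{rem:random} and \eqref{eq:exog} would give $|h|_*=0$, a contradiction. Hence $\delta\to0$.

Put $\bar h=h/\delta$ and $A=\ip{\bar h}{D_0(0)}$. We claim that
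\begin{equation}\label{eq:claim}
\|\bar h_\rho\|_{-a}\to0 .
\end{equation}
By \eqref{eq:contra}, it is enough to prove this when $J(\theta)=o(\delta^2)$. We assume so in Steps 2--4, where all quantities are evaluated at the shifted configuration with $Z_0(t)=z_\tau$.

\emph{Step 2: the curvature of $J$.} For a neighbor $j$, define $G_j=\sigma\,\partial_jA-A\,\partial_j\sigma$; for other $j$, put $G_j=0$. Since $A$ and $\sigma$ are affine in $\xi_j$, the variable $G_j$ does not depend on $\xi_j$, and $\partial_j^2(A^2/\sigma)=2G_j^2/\sigma^3$. Lemmas~\ref{lem:expansion} and~\ref{lem:convex}, together with \eqref{eq:JQ}, give
\[
\delta^{-2}J(\theta)=\sum_j\E(w_{0j}\pi g_jA^2/\sigma)+o(1)\ge c\sum_j\E(w_{0j}\pi G_j^2/\Xi^3)+o(1).
\]
The variables $\Xi^3/\pi$ are tight, and all moments of $G_j$ are bounded by Lemma~\ref{lem:envelope}. Consequently,
\begin{equation}\label{eq:G}
\E(w_{0j}G_j)^2\to0\quad\text{for every }j.
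\end{equation}

Write $\dot\rho=\dot\rho(t,z_\tau)$, $s(u)=\sigma_j\{u,Z_j(u)\}$, and $m(u)=m_{0j}\{t,z_\tau;u,Z_j(u)\}$, so that $m=\sigma\partial_js-s\partial_j\sigma$. Lemma~\ref{lem:adjoint}(b) gives $\nabla_jA=\lambda_j[\bar h_\rho]s$ and $\nabla_j\sigma=\lambda_j[\dot\rho]s$. Since $\lambda_j$ does not depend on $\xi_j$, the product rule gives
\begin{equation}\label{eq:gradient}
\nabla_jG_j=m\,\lambda_j\big[\bar h_\rho-(A/\sigma)\dot\rho\big]+(G_j/\sigma)\,s\,\lambda_j[\dot\rho].
\end{equation}

\emph{Step 3: $\bar h_\rho$ converges in $H^{-a}$ to an element of $\mathcal L^2$.} There are finitely many possible neighbors, so we may fix $j$ with $\E w_{0j}^2\ge c$. Integration by parts in $\zeta_{jk}$ gives
\[
-\E\{w_{0j}G_j\,(p'/p)(\zeta_{jk})\}=k^{-a}\ip{\E(w_{0j}\nabla_jG_j)}{\phi_k}.
\]
The variables $(p'/p)(\zeta_{jk})$, $k\ge1$, are orthogonal with a common finite variance. Bessel's inequality and \eqref{eq:G} yield
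\begin{equation}\label{eq:bessel}
\|\E(w_{0j}\nabla_jG_j)\|_{-a}\to0 .
\end{equation}
Apply Lemma~\ref{lem:envelope} to $F(u,z)=\ip{\rho(u,z)}{f}$ with $\|f\|=1$. With \eqref{eq:adjoint}, this gives
\[
\|\lambda_j[\bar h_\rho]-w_{0j}\bar h_\rho\|
\le\frac1{1-\kappa}\sum_lw_{0l}\Big\|\int\bar h_\rho(u)\rho\{u,Z_l(u)\}\,du\Big\|
\le C\sum_lw_{0l}N_l(\bar h_\rho).
\]
The right side has bounded moments. So do $\|m\|_\infty$, $\|s\|_\infty$, $A/\sigma$, $G_j/\sigma$, and $\|\lambda_j[\dot\rho]\|$. By \eqref{eq:gradient}, therefore,
\begin{equation}\label{eq:split}
\|\E(w_{0j}\nabla_jG_j)-\bar m\,\bar h_\rho\|\le C,\qquad\text{where }\bar m(u)=\E\{w_{0j}^2m(u)\}.
\end{equation}

We have $\bar m\ge c$, by Assumption~\ref{ass:2}(v), the boundedness of $S_j$, and the independence of $V_j$ and $W$. Moreover, $m(u)=\ip{\dot\vartheta\{u,Z_j(u)\}}{\sigma\partial_jD_j-D_j\partial_j\sigma}$. Lemma~\ref{lem:envelope} gives $|\ip{f}{\bar m}|\le C\|f\|_{-a}$ for all $f$, that is, $\|\bar m\|_a\le C$. By the chain rule, $\|1/\bar m\|_a\le C$. Multiplication by $1/\bar m$ is thus uniformly bounded on $\mathcal L^2$, on $H^a$, and by duality on $H^{-a}$.

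It follows from \eqref{eq:bessel} and \eqref{eq:split} that $\bar h_\rho$ is the sum of a sequence tending to zero in $H^{-a}$ and a sequence bounded in $\mathcal L^2$. By weak compactness and the compact embedding $\mathcal L^2\subset H^{-a}$, a subsequence satisfies $\|\bar h_\rho-f_\infty\|_{-a}\to0$ for some $f_\infty\in\mathcal L^2$.

\emph{Step 4: the limit is zero.} Along a subsequence, $\ell_{\bar h}(X_0)$ converges weakly in $L^2$ to some $\ell_\infty(X_0)$. By Lemma~\ref{lem:envelope}, replacing $\bar h_\rho$ with $f_\infty$ changes $A$ and $G_j$ by $o(1)$ in $L^2$. In the limit model, define $A=\ell_\infty(X_0)+\ip{f_\infty}{\wY_0}$ and define $G_j$ accordingly. By Step 1, $w_{0j}G_j$ and $\pi A/\sigma$ converge weakly in $L^1$ to their counterparts in that model.

By \eqref{eq:G}, the limiting $G_j$ vanishes almost surely for each neighbor $j$. Given everything except $V_j$, it is continuous in $Z_j$, which has full support. It therefore vanishes identically in $Z_j$, and $\nabla_jG_j=0$. Formula \eqref{eq:gradient}, the positivity of $m$, and Lemma~\ref{lem:adjoint}(c) now give
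\[
f_\infty=(A/\sigma)\dot\rho\quad\text{almost surely.}
\]
If $f_\infty\ne0$, then $A/\sigma$ is a nonzero constant in the limit, and $\E(\pi A/\sigma)\ne0$. However, taking $v'=0$ in \eqref{eq:compare} and using Lemma~\ref{lem:expansion} gives
\[
\delta^{-2}P(\theta)\ge-v\,\E(\pi A/\sigma)-\tfrac12v^2\E(\pi/\sigma)+o(1).
\]
For a small fixed $v$ of suitable sign, this contradicts \eqref{eq:contra}. Thus $f_\infty=0$, which proves \eqref{eq:claim}.

\emph{Step 5: the exogenous coefficients.} Since $|\bar h|_*=1$, \eqref{eq:claim} implies $\E\,\ell_{\bar h}(X_0)^2\to1$. The point $\theta'=(\alpha_\tau,\beta^*,\theta_\rho)$ has $|h'|_*=o(\delta)$. Lemma~\ref{lem:expansion} therefore gives
\[
\delta^{-2}P(\theta)\ge\tfrac12\E\{\pi\,\ell_{\bar h}(X_0)^2/\sigma\}+o(1).
\]
The variables $\ell_{\bar h}(X_0)^2$ are uniformly integrable by Assumption~\ref{ass:2}(iv), and $\sigma/\pi$ is tight. The right side is thus bounded away from zero, contradicting \eqref{eq:contra}.
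\end{proof}

\section{Proof of Theorem~\ref{th:2}}\label{s:5}

Put $\delta_n=(K/n)^{1/2}$. Then $\delta_n\asymp K^{-a-b}$ and $K\le Cn^{1/5}$. Let $\mathbb V$ be the span of $\theta_\tau$ and $\Theta_K$, modulo the vectors with $|h|_*=0$; these have $\ip{h}{D_i}=0$ almost surely. Its dimension is at most $2K+2$. Let $B_i^2$ be the sum of $\ip{h}{D_i}^2$ over a $|\cdot|_*$-orthonormal basis. By \eqref{eq:moment},
\begin{equation}\label{eq:leverage}
|\ip{h}{D_i}|\le B_i|h|_*\quad(h\in\mathbb V),\qquad\|B_i\|_{L^q}\le C_q\sqrt K .
\end{equation}

\begin{lemma}\label{lem:empirical}
Fix $M_1$. There are a sequence $\gamma_n\to0$, an event of probability $1-O(n^{-1})$, and a variable $U$ with $\E U^2\le C\delta_n^2$, with the following property. Put $\mathcal E(h)=U|h|_*+\gamma_n(|h|_*^2+\delta_n^2)$. On the event, all $\theta,\theta'\in\Theta_K$ with intercepts in $[-M_1,M_1]$ satisfy
\begin{align*}
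|\widehat J(\theta)-\widehat J(\theta_\tau)-J(\theta)|&\le\mathcal E(h),\\
|\widehat Q(\theta)-\widehat Q(\theta')-Q(\theta)+Q(\theta')|&\le\mathcal E(h)+\mathcal E(h')\qquad\text{if }\theta_\rho=\theta_\rho'.
\end{align*}
\end{lemma}

\begin{proof}
By the decompositions of the losses and \eqref{eq:JQ}, we must control the estimation of $g$, two linear terms, and the remainders $R_i$.

\emph{Estimation of $g$.} With probability $1-O(n^{-1})$, the sample variance of the $\xi_j$ is at least half their variance. On this event, $\max_j|\widehat g_j-g_j|$ is bounded by a constant times the errors in the first three sample moments, whose $L^4$ norms are $O(n^{-1/2})$. Replacing $\widehat g$ by $g$ changes $\widehat J(\theta)-\widehat J(\theta_\tau)$ by at most $|h|_*\max_j|\widehat g_j-g_j|\,n^{-1}\sum_iB_i$. By \eqref{eq:leverage}, this can be included in $U|h|_*$.

\emph{Linear terms.} Write
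\[
\sum_i\widetilde g_i\varepsilon_i\ip{h}{D_i}=\sum_jg_jT_j,\qquad T_j=\sum_iw_{ij}\varepsilon_i\ip{h}{D_i}.
\]
Given $Z$ and $X^\circ$, the product $T_jT_l$ is a polynomial of total degree at most two in the scores $\xi$. If $j\ne l$, each monomial has degree at most one in $\xi_j$ or in $\xi_l$. Hence $\E(g_jg_lT_jT_l)=0$. The column sums of $W$ are bounded, so \eqref{eq:moment} bounds the second moment of the displayed sum by $Cn|h|_*^2$. Conditioning on $Z$ gives the same bound for $\sum_i\psi_i\{\ell_h(X_i)-\E\ell_h(X_i)\}$. Summing over an orthonormal basis of $\mathbb V$ shows that both linear forms, divided by $n$, have dual norms with second moment $O(K/n)$. Finally, $|\E\ell_h(X_i)|\le|h|_*$, and local dependence gives $\E(n^{-1}\sum_i\psi_i)^2\le C(\log n)^d/n\le C\delta_n^2$. All these terms can be included in $U|h|_*$.

\emph{Remainders.} Let $\omega_i$ be $1$ or $\widetilde g_i$. Compute $D_i^\dagger$ from the first $C\log n$ terms of \eqref{eq:neumann}, and put $R_i^\dagger=(-\varepsilon_i\ip{\vartheta\{t,Z_i(t)\}-\theta}{D_i^\dagger})_+$. For large $C$, $\sup_\theta|R_i-R_i^\dagger|$ has $L^2$ norm $O(n^{-4})$. With $\delta=|h|_*$ and $B=n^{1/100}\sqrt K$, define $R_i^*=\min(R_i^\dagger,B\delta)$. Since $\delta$ is bounded and $R_i\le B_i\delta$,
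\[
|R_i-R_i^*|\le|R_i-R_i^\dagger|+CB_i\mathbf 1(B_i>B).
\]
By \eqref{eq:leverage} with large $q$, $\sup_\theta|R_i-R_i^*|$ also has $L^2$ norm $O(n^{-4})$. In particular, $\E R_i^{*2}\le C(\delta^3+n^{-8})$ by Lemma~\ref{lem:expansion}.

The variable $\omega_iR_i^*$ involves only sites within distance $O(\log n)$ of $i$. Split the lattice into $O\{(\log n)^d\}$ residue classes within which these variables are independent. Take an $n^{-2}$-net of the parameter set in $\HH$, with at most $\exp(CK\log n)$ points. Apply Bernstein's inequality in each class and take a union bound. With probability $1-O(n^{-1})$, every net point satisfies
\[
\Big|\frac1n\sum_i\{\omega_iR_i^*-\E(\omega_iR_i^*)\}\Big|
\le C(\log n)^{d+1}(\delta^{3/2}\delta_n+B\delta\delta_n^2)+Cn^{-1}.
\]
Each $R_i$ is $\|D_i\|$-Lipschitz in $\theta$. By Markov's inequality, returning to $R_i$ and passing from the net to all $\theta$ costs $O(n^{-1})$, outside an event of probability $O(n^{-1})$. Lastly,
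\[
\delta^{3/2}\delta_n+B\delta\delta_n^2\le(\delta_n^{1/2}+B\delta_n)(\delta^2+\delta_n^2).
\]
The first factor on the right decays as a power of $n$, and $n^{-1}=o(\delta_n^2)$. This gives the term involving $\gamma_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
For $\theta\in\mathcal Q$, the intercept is a sample $\tau$-quantile of $Y_i(t)-\ip{\theta_\beta}{X_i}-\ip{\theta_\rho}{\wY_i}$. Its absolute value is at most the mean absolute value of these numbers divided by $\min(\tau,1-\tau)$. The column sums of $W^k$ are at most $(2kL+1)^d$. By \eqref{eq:neumann}, $|\theta_\alpha|\le C(1+n^{-1}\sum_i\|V_i\|_\infty)$. Chebyshev's inequality gives a constant $M_0$ such that $|\theta_\alpha|\le M_0$ throughout $\mathcal Q$, with probability $1-O(n^{-1})$.

Work on this event and that of Lemma~\ref{lem:empirical}, with $M_1$ large enough to cover the points \eqref{eq:compare}. Let $\beta^*$ and $\rho^*$ be the projections of $\beta_\tau$ and $\rho_\tau$ on the first $K$ basis functions. Their errors are $O(K^{-b})$ in $\mathcal L^2$ and $O(\delta_n)$ in $H^{-a}$.

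Take $\theta\in\mathcal Q$. Either $|h|_*\le C\delta_n$, or Proposition~\ref{prop:growth} applies. In the latter case, the points \eqref{eq:compare} belong to $\Theta_K$, satisfy $|h'|_*\le C|h|_*$, and have $\widehat Q(\theta')\ge\widehat Q(\theta)$. Lemma~\ref{lem:empirical} gives $P(\theta)\le C\mathcal E(h)$. For large $n$, in either case,
\begin{equation}\label{eq:basic}
|h|_*^2\le C\big[\min\{J(\theta),\|h_\rho\|_{-a}^2\}+U^2+\delta_n^2\big].
\end{equation}

Choose $\check\theta\in\mathcal Q$ with spillover component $\rho^*$, and write $\check h=\check\theta-\theta_\tau$ and $\widehat h=\widehat\theta-\theta_\tau$. By \eqref{eq:basic}, $|\check h|_*^2\le C(U^2+\delta_n^2)$. Since $\widehat J(\widehat\theta)\le\widehat J(\check\theta)$, Lemmas~\ref{lem:empirical} and~\ref{lem:expansion} give
\[
J(\widehat\theta)\le J(\check\theta)+\mathcal E(\check h)+\mathcal E(\widehat h)\le C(U^2+\delta_n^2)+\mathcal E(\widehat h).
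\]
Substituting in \eqref{eq:basic} and absorbing $\mathcal E(\widehat h)$ yields $|\widehat h|_*^2\le C(U^2+\delta_n^2)$. Therefore
\[
\|\widehat\rho_\tau-\rho_\tau\|\le K^a\|\widehat\rho_\tau-\rho^*\|_{-a}+CK^{-b}\le CK^a(U+\delta_n)+CK^{-b}.
\]
Off the event, the error is at most $2M$. The risk is thus at most $C(K^{2a+1}/n+K^{-2b}+n^{-1})$, which is the stated rate. Under the additional variance condition, $\|h_\beta\|_{-a}\le C|h|_*$, and the same argument applies to $\widehat\beta_\tau$.
\end{proof}

\section{Proof of Theorem~\ref{th:3}}\label{s:6}

We embed an ordinary functional linear regression in the model and use a hypercube argument, as in \citet{HH}. Let $K=\lceil n^{1/(2a+2b+1)}\rceil$. For $\omega\in\{0,1\}^K$ and a small constant $c_1>0$, put $f_\omega=c_1K^{-b-1/2}\sum_{k=1}^K\omega_k\phi_{K+k}$. Take $S=0$ and $\vartheta(t,z)=(2z,z\chi,f_\omega)$, so that
\[
Y_i(t)=\ip{f_\omega}{\wY_i}+(2+\xi_i)V_i(t).
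\]
Here $\sigma_i=m_{ij}=2+\xi_i\ge1$. For small $c_1$, these models belong to $\mathcal M_n$, and $\rho_\tau(t,\cdot)=f_\omega$.

The data are equivalent to $X$, the centered curves $Y_i-\int Y_i=(2+\xi_i)(V_i-\zeta_{i1})$, and the means
\[
\int_0^1Y_i=\ip{f_\omega}{\wY_i}+(2+\xi_i)\zeta_{i1}.
\]
The joint law of $X$ and the centered curves does not depend on $\omega$. They determine $\ip{f_\omega}{\wY_i}$, because $f_\omega\perp\phi_1$. Given them, the means are independent location shifts.

If $I$ is the Fisher information of $p$, then $\int\{\sqrt{p(y-v)}-\sqrt{p(y)}\}^2dy\le Iv^2/4$. Squared Hellinger distance is subadditive over products. For $\omega$ and $\omega'$ differing in one coordinate, the squared Hellinger distance between the two laws is therefore at most
\[
\frac I4\sum_i\E\ip{f_\omega-f_{\omega'}}{\wY_i}^2\le Cnc_1^2K^{-2a-2b-1}\le Cc_1^2 .
\]
For small $c_1$, their total variation distance is at most $1/2$. Assouad's lemma \citep[Theorem~2.12]{Tsybakov} then states that every estimator of $\omega$ has maximal expected Hamming loss at least $K/4$.

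Given $\widetilde\rho$, estimate $\omega$ by rounding the suitably scaled coefficients of $\int_0^1\widetilde\rho(t,\cdot)\,dt$. By Jensen's inequality, each wrong coordinate contributes at least $c_1^2K^{-2b-1}/4$ to the integrated squared error. The maximal risk is at least $c_1^2K^{-2b}/16$, which proves the theorem.\qed

\end{document}
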